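\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\bmu}{{\bm{\mu}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Reg}{\mathcal{R}^{\mathrm{stoc}}}
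\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Optimal Regret Bound for Online Generalized
Linear Regression with Stochastic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online generalized linear regression with $\sigma$-sub-Gaussian
label noise. Zhao, Zhou, He and Gu showed that
\emph{follow-the-regularized-leader} (FTRL) has regret $O(\sigma^2d\log T)$
with high probability, in dimension $d$ and over $T$ rounds. We give a one-page
proof of their theorem. It consists of the usual FTRL telescoping sum and one
Gaussian integral, which produces a single supermartingale dominating the
regret. For the same algorithm and regularization parameter, the proof lowers
the leading constant from $34$ to $1$ and covers all horizons at once. The same
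decomposition also gives their variance-dependent bound for bounded noise.
\end{abstract}

\section{Introduction}

In online regression, a learner predicts the label of each arriving feature
vector before that label is disclosed. Its regret is the amount by which its
total loss exceeds that of a fixed predictor \citep{cesa2006}. For linear
prediction with the square loss and adversarial labels in $[-Y,Y]$, regret
$O(Y^2d\log T)$ is attainable \citep{vovk2001,azoury2001}.

When the labels are noisy observations of a true model, the noise level
$\sigma$ should take the place of the range $Y$. \citet{ouhamma2021} proved a
bound of this kind, of order $\tilde O(\sigma^2d^2)$. The main theorem of
\citet{zhao2023} improves it to $O(\sigma^2d\log T)$ for FTRL and extends it to
generalized linear models. They also give a nearly matching lower bound.

Their proof splits the regret into an estimation term and a noise term. The
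first is related back to the regret through a martingale Hoeffding bound and a
quadratic inequality. The second requires the moments of a sub-Gaussian
variable, a tail bound for sub-exponential sums, and the elliptical potential
lemma. A union bound joins the two. This leads us to ask: \emph{can the regret
be bounded in one step, straight from the definition of sub-Gaussian noise?}

We show that it can, provided that the prediction residual is left unsplit.

\subsection{Our Contributions}

\begin{itemize}
\item We prove the main theorem of \citet{zhao2023} from two short lemmas
(Theorem~\ref{thm:main}). Apart from convexity, the only tools are the Gaussian
integral, the AM--GM inequality and Markov's inequality. The proof needs no
separate bound on the estimation error, no sub-exponential variables, no
elliptical potential or matrix inversion lemma, and no union bound.
\item Each term of our bound is at most the corresponding term of the original,
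and the failure probability is $\delta$ in place of $2\delta$. With Ville's
inequality in place of Markov's, the bound holds for all $T$ simultaneously.
\item As a by-product, we recover their bound under Bernstein's condition, again
with smaller constants (Theorem~\ref{thm:bern}).
\end{itemize}

\paragraph{Notation.}
We write $\|\xb\|_2$ for the Euclidean norm, $\Ib$ for the identity matrix, and
$\|\xb\|_{\Hb}^2=\xb^\top\Hb\xb$ for positive definite $\Hb$. Logarithms are
natural, and $\tilde O(\cdot)$ suppresses logarithmic factors. Theorem numbers
for \citet{zhao2023} refer to the revised arXiv version.

\section{Related Work}

\noindent\textbf{Online regression in the adversarial setting.}
Bounding regret by a sum of squared gradient norms is classical; see
\citet{azoury2001} and \citet[Chapter~11]{cesa2006} for ridge regression, and
\citet{mcmahan2017} for general FTRL. Our Lemma~\ref{lem:dec} is a rearrangement
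of this standard bound, which is also the starting point of \citet{zhao2023}.
For bounded labels, \citet{chen2026} study scale-invariant regret through its
connection with self-normalized martingales.

\medskip
\noindent\textbf{Stochastic online regression.}
\citet{ouhamma2021} multiply a squared confidence width by an elliptical
potential, and each factor costs $d\log T$. \citet{jun2017} analyze an online
Newton step for generalized linear losses, with regret of order $d\log^2T$ under
unbounded sub-Gaussian noise. The closest work is \citet{zhao2023}, and we know
of no proof of their theorem other than theirs. The lower bound on the one-round
regret in \eqref{eq:basic} appears there. It also underlies the earlier
online-to-confidence-set conversions of \citet{abbasi2012} and \citet{jun2017}.

\medskip
\noindent\textbf{Exponential supermartingales.}
The devices we use are known. Linearizing a square by a Gaussian integral is the
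method of mixtures \citep{delapena2004,abbasi2011}, and \citet{hsu2012} use it
for quadratic forms of sub-Gaussian vectors. Keeping a negative quadratic term
to absorb a random linear one is the offset idea of \citet{liang2015}; see also
\citet{hoeven2022}. \citet{liu2023} analyze stochastic gradient methods by
following one moment generating function through the iterations. Our
contribution is Lemma~\ref{lem:step}, which combines these ideas to give a
supermartingale for the regret of FTRL.

\section{Preliminaries}

\subsection{Problem Setup}

\noindent\textbf{Stochastic online regression.}
Fix an unknown $\bmu^*\in\RR^d$ with $\|\bmu^*\|_2\le B$ and a known activation
function $\phi$. In round $t$ the learner receives $\xb_t\in\RR^d$ with
$\|\xb_t\|_2\le A$, predicts $\phi(\xb_t^\top\hat\bmu_t)$, and then sees
$y_t=\phi(\xb_t^\top\bmu^*)+\epsilon_t$. The features may depend on the past. Let
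$\cF_{t-1}$ be generated by $\xb_1,\dots,\xb_t$ and
$\epsilon_1,\dots,\epsilon_{t-1}$, and write
$\EE_t=\EE[\,\cdot\mid\cF_{t-1}]$.

\begin{assumption}\label{ass:phi}
The function $\phi:\RR\to\RR$ is differentiable, and $0<\kappa\le\phi'\le K$.
\end{assumption}

\begin{remark}\label{rem:range}
\citet{zhao2023} state these derivative bounds on $[-B,B]$, but their proof
applies them at the unconstrained iterates, where $\xb_t^\top\hat\bmu_t$ can be
any real number. Assumption~\ref{ass:phi} is the hypothesis their proof uses.
Appendix~\ref{app:range} shows that the theorem would be false with bounds on
$[-B,B]$ alone, and that a bounded interval does suffice if the iterates are
constrained.
\end{remark}

\noindent\textbf{Assumptions on noise.}
The main theorem uses the first of the following conditions.

\begin{condition}[Sub-Gaussian noise]\label{cond:sg}
$\EE_t\,e^{s\epsilon_t}\le e^{\sigma^2s^2/2}$ for all $t\ge1$ and $s\in\RR$.
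\end{condition}

\begin{condition}[Bernstein's condition]\label{cond:bern}
$\EE_t\,\epsilon_t=0$, $\EE_t\,\epsilon_t^2\le\sigma^2$ and $|\epsilon_t|\le R$
for all $t\ge1$.
\end{condition}

These conditions include noise drawn independently in each round, as in
\citet{zhao2023}. We take $\sigma,R>0$; the noiseless case follows by letting
them decrease to $0$.

\medskip
\noindent\textbf{Loss and regret.}
The loss in round $t$ and the stochastic regret are
\[
\ell_t(\bmu)=-y_t\,\xb_t^\top\bmu+\int_0^{\xb_t^\top\bmu}\phi(z)\dd z,
\qquad
\Reg(T)=\sum_{t=1}^Tr_t,\quad r_t=\ell_t(\hat\bmu_t)-\ell_t(\bmu^*).
\]

\section{Optimal Regret from a Single Supermartingale}\label{sec:main}

We analyze the same algorithm as \citet{zhao2023}. For $t\ge0$, FTRL sets
\begin{equation}\label{eq:ftrl}
\hat\bmu_{t+1}=\argmin_{\bmu\in\RR^d}\cL_t(\bmu),\qquad
\cL_t(\bmu)=\lambda\|\bmu\|_2^2+\sum_{\tau=1}^t\ell_\tau(\bmu),\qquad
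\lambda=\frac{4A^2K^2}{\kappa}.
\end{equation}
The minimizer exists and is unique by strong convexity, and
$\hat\bmu_1=\mathbf 0$.

\subsection{Regret Upper Bound}

\begin{theorem}[Regret of FTRL]\label{thm:main}
Let Assumption~\ref{ass:phi} and Condition~\ref{cond:sg} hold, and let
$\delta\in(0,1)$. With probability at least $1-\delta$, the iterates
\eqref{eq:ftrl} satisfy, for all $T\ge1$,
\[
\Reg(T)\le\frac{\sigma^2d}{\kappa}\log\Big(1+\frac{T\kappa^2}{8dK^2}\Big)
+\frac{8K^2A^2B^2}{\kappa}+\frac{2\sigma^2}{\kappa}\log\frac1\delta .
\]
\end{theorem}

Taking $\kappa=K=1$ gives the result for online ridge regression.

\begin{corollary}[Linear regression]
If $\phi(z)=z$, $\lambda=4A^2$ and Condition~\ref{cond:sg} holds, then with
probability at least $1-\delta$, for all $T\ge1$,
\[
\Reg(T)\le\sigma^2d\log\big(1+T/(8d)\big)+8A^2B^2+2\sigma^2\log(1/\delta).
\]
\end{corollary}

\begin{remark}
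Theorem~4.1 of \citet{zhao2023} states that, for a fixed $T$ and with
probability at least $1-2\delta$,
\[
\Reg(T)\le\frac{34\sigma^2d}{\kappa}\log\Big(1+\frac{T\kappa^2}{4dK^2}\Big)
+\frac{8K^2A^2B^2}{\kappa}
+\Big(\frac4\kappa+\frac{6\kappa}{K^2}\Big)\sigma^2\log\frac1\delta .
\]
Theorem~\ref{thm:main} implies this term by term.
\end{remark}

\subsection{Extension to Bernstein's Condition}

For bounded noise, the variance can replace the sub-Gaussian parameter in the
leading term.

\begin{theorem}\label{thm:bern}
Let Assumption~\ref{ass:phi} and Condition~\ref{cond:bern} hold, and let
$\delta\in(0,1)$. With probability at least $1-\delta$, the iterates
\eqref{eq:ftrl} satisfy, for all $T\ge1$,
\[
\Reg(T)\le\frac{4\sigma^2d}{\kappa}\log\Big(1+\frac{T\kappa^2}{8dK^2}\Big)
+\frac{8K^2A^2B^2}{\kappa}+\frac{2R^2}{\kappa}\log\frac1\delta .
\]
\end{theorem}

This implies Theorem~4.4 of \citet{zhao2023}, whose leading constant is $6$. It
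is proved in Appendix~\ref{app:bern} and is not used for
Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:main}}

We state two lemmas, proved in Appendices~\ref{app:dec} and~\ref{app:step}, and
deduce the theorem from them. Define
\[
\Hb_t=2\lambda\Ib+\kappa\sum_{\tau=1}^t\xb_\tau\xb_\tau^\top,\qquad
\gb_t=\nabla\ell_t(\hat\bmu_t),\qquad
\Delta_t=\xb_t^\top(\hat\bmu_t-\bmu^*).
\]
By Assumption~\ref{ass:phi},
$\phi(\xb_t^\top\hat\bmu_t)-\phi(\xb_t^\top\bmu^*)=k_t\Delta_t$ with
$k_t\in[\kappa,K]$; we put $k_t=\kappa$ if $\Delta_t=0$. The quantities $\Hb_t$,
$\Delta_t$ and $k_t$ are $\cF_{t-1}$-measurable. The definition of the loss and
the bound $\phi'\ge\kappa$ give
\begin{equation}\label{eq:basic}
\gb_t=(k_t\Delta_t-\epsilon_t)\xb_t,\qquad
r_t=\int_{\xb_t^\top\bmu^*}^{\xb_t^\top\hat\bmu_t}\big(\phi(z)-y_t\big)\dd z
\ \ge\ \frac\kappa2\Delta_t^2-\epsilon_t\Delta_t .
\end{equation}

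\subsubsection{Regret Decomposition}

The standard FTRL bound controls the regret by
$\lambda B^2+\frac12\sum_t\|\gb_t\|_{\Hb_t^{-1}}^2$. At this point
\citet{zhao2023} separate the two summands of $\gb_t$, and so need two
concentration arguments. We instead double the bound and subtract the regret
from both sides.

\begin{lemma}[Regret decomposition]\label{lem:dec}
Let $Z_t=\|\gb_t\|_{\Hb_t^{-1}}^2-r_t$. For every realization of the data and
every $T$,
\[
\Reg(T)\le2\lambda B^2+\sum_{t=1}^TZ_t .
\]
\end{lemma}

\subsubsection{Bounding the Increments}

The offset $-r_t$ makes it possible to bound the exponential moment of $Z_t$
however large the error $\Delta_t$ is.

\begin{lemma}[One-step bound]\label{lem:step}
Under Condition~\ref{cond:sg}, with $\eta=\kappa/(2\sigma^2)$,
\[
\frac{\EE_t\,e^{\eta Z_t}}{\sqrt{\det\Hb_t}}\le\frac1{\sqrt{\det\Hb_{t-1}}}.
\]
\end{lemma}

The reason is that $e^{\eta Z_t}/\sqrt{\det\Hb_t}$ is a Gaussian integral with
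matrix $\Hb_t$, whose exponent is linear in $\epsilon_t$. Averaging over
$\epsilon_t$ removes $\kappa\xb_t\xb_t^\top$ from this matrix and leaves
$\Hb_{t-1}$.

\medskip
\noindent\textbf{Combining the two lemmas.}
By Lemma~\ref{lem:step},
\[
M_T=\sqrt{\frac{\det\Hb_0}{\det\Hb_T}}\;\exp\Big(\eta\sum_{t=1}^TZ_t\Big)
\]
is a nonnegative supermartingale with $M_0=1$. By Ville's inequality
(Lemma~\ref{lem:ville}), with probability at least $1-\delta$ we have
$M_T\le1/\delta$ for all $T$. (For a fixed $T$, Markov's inequality suffices.) On
this event, Lemma~\ref{lem:dec} gives
\[
\Reg(T)\le2\lambda B^2+\frac{\sigma^2}{\kappa}\log\frac{\det\Hb_T}{\det\Hb_0}
+\frac{2\sigma^2}{\kappa}\log\frac1\delta .
\]
Finally, $2\lambda B^2=8K^2A^2B^2/\kappa$, and AM--GM for the eigenvalues of
$\Hb_T$ gives
\begin{equation}\label{eq:amgm}
\frac{\det\Hb_T}{\det\Hb_0}\le\Big(\frac{\tr\Hb_T}{2\lambda d}\Big)^d
\le\Big(1+\frac{T\kappa A^2}{2\lambda d}\Big)^d
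=\Big(1+\frac{T\kappa^2}{8dK^2}\Big)^d .
\end{equation}
This proves Theorem~\ref{thm:main}.\qed

\section{Conclusion and Future Work}

The $O(\sigma^2d\log T)$ regret bound for FTRL follows from one exponential
moment inequality per round. A single Gaussian integral accounts for the noise,
the estimation error and the log-determinant together. The argument uses the
worst-case curvature $\kappa$ in $\Hb_t$. It would be interesting to know whether
an equally short proof works with local curvature, which matters for activations
such as the logistic function.

\appendix

\section{Proofs from Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:dec}}\label{app:dec}

Let $m_t=\min\cL_t$, so that $m_0=0$. Since $\hat\bmu_t$ minimizes $\cL_{t-1}$,
we have $\cL_t(\hat\bmu_t)=m_{t-1}+\ell_t(\hat\bmu_t)$ and
$\nabla\cL_t(\hat\bmu_t)=\gb_t$. Since $\phi'\ge\kappa$, the function
$\cL_t(\bmu)-\frac12\|\bmu\|_{\Hb_t}^2$ is convex. Hence, with
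$\vb=\hat\bmu_{t+1}-\hat\bmu_t$,
\begin{equation}\label{eq:tele}
m_t\ \ge\ \cL_t(\hat\bmu_t)+\gb_t^\top\vb+\tfrac12\|\vb\|_{\Hb_t}^2
\ \ge\ m_{t-1}+\ell_t(\hat\bmu_t)-\tfrac12\|\gb_t\|_{\Hb_t^{-1}}^2,
\end{equation}
where the second inequality follows by completing the square. Summing over $t$
and using $m_T\le\cL_T(\bmu^*)\le\lambda B^2+\sum_{t=1}^T\ell_t(\bmu^*)$, we get
\[
\Reg(T)\le\lambda B^2+\frac12\sum_{t=1}^T\|\gb_t\|_{\Hb_t^{-1}}^2 .
\]
Multiply by $2$ and subtract $\Reg(T)=\sum_{t=1}^Tr_t$ from both sides.\qed

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

Let $\nu$ be $(\eta/\pi)^{d/2}$ times Lebesgue measure on $\RR^d$. For
$\ub\in\RR^d$ and positive definite $\Hb$, completing the square gives the
Gaussian integral
\begin{equation}\label{eq:gauss}
\frac{\exp\big(\eta\|\ub\|_{\Hb^{-1}}^2\big)}{\sqrt{\det\Hb}}
=\int\exp\Big(\eta\big[2\ub^\top\vb-\|\vb\|_{\Hb}^2\big]\Big)\dd\nu(\vb).
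\end{equation}
Drop the index $t$ from $\xb_t,\epsilon_t,\Delta_t,k_t$. Since
$\eta=\kappa/(2\sigma^2)$, Condition~\ref{cond:sg} says that
$\EE_t\,e^{\eta a\epsilon}\le e^{\eta\kappa a^2/4}$ for every
$\cF_{t-1}$-measurable $a$. Therefore
\begin{align*}
\frac{\EE_t\,e^{\eta Z_t}}{\sqrt{\det\Hb_t}}
&\le\int\EE_t\exp\Big(\eta\Big[\epsilon(\Delta+2\xb^\top\vb)
 -2k\Delta\,\xb^\top\vb-\frac\kappa2\Delta^2-\|\vb\|_{\Hb_t}^2\Big]\Big)
 \dd\nu(\vb)\\
&\le\int\exp\Big(\eta\Big[\frac\kappa4(\Delta+2\xb^\top\vb)^2
 -2k\Delta\,\xb^\top\vb-\frac\kappa2\Delta^2-\|\vb\|_{\Hb_t}^2\Big]\Big)
 \dd\nu(\vb)\\
&=\int\exp\Big(\eta\Big[(\kappa-2k)\Delta\,\xb^\top\vb
 -\frac\kappa4\Delta^2-\|\vb\|_{\Hb_{t-1}}^2\Big]\Big)\dd\nu(\vb)\\
&=\frac1{\sqrt{\det\Hb_{t-1}}}\exp\Big(\eta\Delta^2\Big[
 \big(k-\tfrac\kappa2\big)^2\|\xb\|_{\Hb_{t-1}^{-1}}^2-\frac\kappa4\Big]\Big).
\end{align*}
The first line uses \eqref{eq:gauss} with $\ub=-\gb_t$, then \eqref{eq:basic} and
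Tonelli's theorem. The second is the noise condition with
$a=\Delta+2\xb^\top\vb$. The third uses
$\|\vb\|_{\Hb_t}^2=\|\vb\|_{\Hb_{t-1}}^2+\kappa(\xb^\top\vb)^2$. The fourth is
\eqref{eq:gauss} with $\ub=(\kappa/2-k)\Delta\xb$. The last exponent is
nonpositive, because $k\in[\kappa,K]$ and $\Hb_{t-1}\succeq2\lambda\Ib$ give
$(k-\kappa/2)^2\|\xb\|_{\Hb_{t-1}^{-1}}^2\le K^2A^2/(2\lambda)=\kappa/8$.\qed

\subsection{Proof of Theorem~\ref{thm:bern}}\label{app:bern}

Only the one-step bound changes. Let $\eta=\kappa/(2R^2)$ and
$h_t=\kappa\|\xb_t\|_{\Hb_t^{-1}}^2\le\kappa^2/(8K^2)\le1/8$. By
\eqref{eq:basic},
\[
Z_t\le\frac{2h_t}{\kappa}\big(\epsilon_t^2+K^2\Delta_t^2\big)
+\epsilon_t\Delta_t-\frac\kappa2\Delta_t^2
\le\frac{2h_t}{\kappa}\epsilon_t^2+\epsilon_t\Delta_t-\frac\kappa4\Delta_t^2 .
\]
Thus $e^{\eta Z_t}\le e^sY$, where $s=h_t\epsilon_t^2/R^2\in[0,1/8]$ and
$Y=\exp(\eta[\epsilon_t\Delta_t-\kappa\Delta_t^2/4])$. Hoeffding's lemma
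(Lemma~\ref{lem:hoeff}) gives $\EE_tY\le1$, and maximizing over $\Delta_t$ gives
$Y\le e^{\eta\epsilon_t^2/\kappa}\le e^{1/2}$. Since $e^s\le1+se^s$ and
$e^{5/8}<2$, we have $e^sY\le Y+2s$, and so
\[
\EE_t\,e^{\eta Z_t}\le1+2h_t\sigma^2/R^2\le\exp\big(2h_t\sigma^2/R^2\big).
\]
By Ville's inequality, with probability at least $1-\delta$, for all $T$,
\[
\sum_{t=1}^TZ_t\le\frac{4\sigma^2}{\kappa}\sum_{t=1}^Th_t
+\frac{2R^2}{\kappa}\log\frac1\delta .
\]
Also,
$\det\Hb_{t-1}/\det\Hb_t=\det(\Ib-\kappa\Hb_t^{-1}\xb_t\xb_t^\top)
=1-h_t\le e^{-h_t}$, so that $\sum_{t=1}^Th_t\le\log(\det\Hb_T/\det\Hb_0)$.
Lemma~\ref{lem:dec} and \eqref{eq:amgm} finish the proof.\qed

\section{The Range of the Derivative Bounds}\label{app:range}

This appendix justifies Remark~\ref{rem:range}. It is not used in the proofs
above.

\medskip
\noindent\textbf{Bounds on $[-B,B]$ are not enough for unconstrained FTRL.}
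Take $d=A=B=1$ and $\bmu^*=0$. For $C>0$, let $\phi(z)=z$ for $z\ge-1$ and
$\phi(z)=z-C(z+1)^2$ for $z<-1$. This function is increasing and continuously
differentiable, with $\kappa=K=1$ on $[-1,1]$, so $\lambda=4$. Let $\xb_1=1$ and
$\xb_2=-1$, and let the noise be i.i.d.\ uniform on $\{-18,18\}$. With
probability $1/2$ we have $y_1=18$. In that case $\hat\bmu_2=2$ and
\[
\Reg(2)=2y_2+\int_0^{-2}\phi(z)\dd z=2y_2+2+C/3\ge C/3-34 .
\]
Since $C$ is arbitrary, no bound depending only on
$d,T,A,B,\kappa,K,\sigma,\delta$ can hold with probability greater than $1/2$.

\medskip
\noindent\textbf{Bounds on $[-AB,AB]$ are enough for constrained FTRL.}
Suppose that the minimum in \eqref{eq:ftrl}, and hence $m_t$, is taken over
$\|\bmu\|_2\le B$. Our proofs then evaluate $\phi$ only on $[-AB,AB]$.
First-order optimality gives $\nabla\cL_{t-1}(\hat\bmu_t)^\top\vb\ge0$ for
$\vb=\hat\bmu_{t+1}-\hat\bmu_t$. Hence
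$\nabla\cL_t(\hat\bmu_t)^\top\vb\ge\gb_t^\top\vb$, and \eqref{eq:tele} still
holds. No other step changes, so Theorems~\ref{thm:main} and~\ref{thm:bern} hold
with the same constants.

\section{Auxiliary Lemmas}

\begin{lemma}[\citealp{ville1939}]\label{lem:ville}
If $(M_t)_{t\ge0}$ is a nonnegative supermartingale with $M_0=1$, then
$\PP(\sup_tM_t>1/\delta)\le\delta$ for every $\delta\in(0,1)$.
\end{lemma}

The next lemma is needed only for Theorem~\ref{thm:bern}.

\begin{lemma}[\citealp{hoeffding1963}]\label{lem:hoeff}
If $\EE X=0$ and $|X|\le R$, then $\EE\,e^{sX}\le e^{s^2R^2/2}$ for all
$s\in\RR$.
\end{lemma}

\end{document}
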